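# Existence and Universality of Lie Group Exponential Families

Claude

*Autonomous unpublished manuscript*

## Abstract

Exponential families that are closed under a Lie group action give variational learning both additive natural parameters and a reparametrization trick. They are built from representations of the group, but the construction yields a distribution only if a certain integral converges. In this article we determine when this can be arranged, for every homogeneous space of every connected Lie group. There are exactly three obstructions, the last of which is a singularity of an algebraic variety attached to the parameter space. When none is present and the sufficient statistics separate points, the families are universal approximators. For orbits of complex groups, existence is tied to Hilbert's fourteenth problem: given an invariant measure, a family exists if and only if a ring of invariants is finitely generated and has log terminal singularities. Finally, we give explicit quotients of $\mathrm{SL}_2(\mathbb R)^n$, each with an invariant measure and separating statistics, which are universal for $n\le 8$ and carry no invariant exponential family for $n\ge 9$.

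## 1 Introduction

Variational learning replaces a point estimate of a model's parameters by a distribution, and much depends on the family from which that distribution is taken. Exponential families (EFs) turn products of distributions into sums of natural parameters, which is the basis of the Bayesian learning rule (BLR) of Khan and Rue (2023). Orbits of a Lie group come with pathwise gradients and with updates that respect constraints, which is the basis of the Lie group rule (LG-BLR) of Kıral et al. (2023).

Recently, Kıral et al. (2026) studied families with both structures. They proved that the linearization of the LG-BLR is the BLR, or a projection of it when the family is curved. Their families come from the *harmonic* construction of Tojo and Yoshino (2018, 2021), which takes sufficient statistics from a representation, exponentiates and normalizes. On a noncompact parameter space, however, nothing guarantees that even one of these densities can be normalized. Two questions therefore come before any algorithm. On which parameter spaces do such families exist? Where they exist, how close can they get to the true posterior?

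For compact groups, treated by Cohen and Welling (2015), normalization is automatic and the Peter–Weyl theorem gives approximation. The theory of exponential transformation models (Barndorff-Nielsen et al., 1982; Casalis, 1991) describes the structure of an invariant family once it is given. So does the characterization theorem of Tojo and Yoshino (see Kıral et al., 2026, Sec. 4.3), which also assumes a relatively invariant base measure. Convergence is understood for particular classes of orbits, such as homogeneous cones (see Ishi and Kołodziejek, 2016) and coadjoint orbits (Ranga Rao, 1972; Neeb, 2026). To our knowledge there has been no criterion for a general homogeneous space.

In this work we answer both questions for all connected Lie groups. We show that the problem reduces to an algebraic variety, the *core* of the parameter space, even when the group is not algebraic. Our main result, Theorem 11, gives three conditions that together are necessary and sufficient for existence. In particular, the base measure need not be assumed, since its existence is forced. For an orbit in a representation the theorem is a dichotomy: either there is no invariant EF at all, or the invariant EFs approximate every density.

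The third condition has an unexpected meaning. For complex groups it is equivalent to finite generation of a ring of invariants together with a bound on its singularities (Theorem 12). The convergence of one partition function thus settles an instance of Hilbert's fourteenth problem. Theorem 18 shows that the condition can fail for real groups, and that it cannot be read off from the topology of the parameter space or the isomorphism types of the groups.

We use several ideas from elsewhere. The link between log terminal singularities and local integrability is classical. Finite generation rests on Birkar et al. (2010), and Theorem 12 is in the spirit of the work of Gongyo et al. (2015) on Cox rings. The subgroups in Theorem 18 are of the type introduced by Nagata (1960). The cuspidal cubic is the choice of Steinberg (1997), and the description of invariants by plane curves follows Nagata and Mukai (2004).

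## 2 Background on Lie Group Exponential Families

We first fix the variational problem and then recall the harmonic construction in a form that treats all representations at once.

### 2.1 Variational Learning on a Homogeneous Space

**Setup 1 (Homogeneous parameter space).** Let $G$ be a connected Lie group, $H$ a closed subgroup, and $\Theta=G/H$ with base point $o$. Representations of $G$ are continuous, finite dimensional and real. The group acts on functions by $(g\cdot f)(\theta)=f(g^{-1}\theta)$ and on measures by the pushforward $g_\sharp$.

A nonzero Radon measure $\nu$ is *relatively invariant* with multiplier $\chi:G\to\mathbb R_{>0}$ if $g_\sharp\nu=\chi(g)^{-1}\nu$. By Weil's criterion, a continuous character $\chi$ is such a multiplier exactly when
$$\chi(h)=|\det(h\text{ on }T_o\Theta)|\qquad\text{for all }h\in H. \tag{1}$$
The measure is then unique up to scale and has a smooth positive density.

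Given such a $\nu$, a measurable loss $\ell\ge0$ and a temperature $\tau>0$, suppose that $Z=\int e^{-\ell/\tau}d\nu$ is finite. The posterior is $p=Z^{-1}e^{-\ell/\tau}\nu$, and the variational objective is
$$\mathcal E(q)=\mathbb E_q[\ell]-\tau\mathcal H_\nu(q)=\tau\,\mathrm{KL}(q\|p)-\tau\log Z,$$
where $\mathcal H_\nu$ is the entropy relative to $\nu$.

**Definition 2.** A *Lie group exponential family* on $\Theta$ is a nonempty set of probability measures that is closed under $g_\sharp$ for all $g\in G$, and whose members are proportional to $e^{-\langle\lambda,T\rangle}\mu$. Here the Radon measure $\mu$ and the continuous map $T$ into a finite dimensional vector space are fixed. We call $\Theta$ *universal* if the members of all such families are dense, in total variation, among the absolutely continuous probability measures.

Curved families are allowed. Each orbit inside a Lie group EF is again one, so the existence question is unchanged if we ask for a single orbit, as the LG-BLR does.

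### 2.2 Harmonic Distributions

Let $\mathcal R$ be the algebra of *representative functions*, that is, continuous functions $\Theta\to\mathbb R$ whose translates span a finite dimensional space. An *equivariant statistic* is a map $T(g\cdot o)=\pi(g)v$, where $\pi$ is a representation and $v$ is fixed by $H$.

The coordinates of an equivariant statistic lie in $\mathcal R$. Conversely, finitely many elements of $\mathcal R$ are always linear functions of one equivariant statistic. To see this, take the dual of the span of their translates and let $v$ be evaluation at $o$.

A *harmonic distribution* is a probability measure $e^{-f}\nu$ with $f\in\mathcal R$ and $\nu$ relatively invariant. These are precisely the members of harmonic EFs. Indeed, the cocycles and homomorphisms in that construction have coordinates in $\mathcal R$, and every equivariant statistic gives the cocycle $\pi(g)v-v$. The choice of $\nu$ is immaterial, because the logarithm of the ratio of two relatively invariant measures lies in $\mathcal R$.

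## 3 Algebraic Structure of the Parameter Space

We split $\Theta$ into a part that no statistic can see, an abelian part and an algebraic part.

### 3.1 The Core

Let $N=[G,G]$. For a representation $\pi$ on $V$ and an $H$-fixed vector $v$, let $L_v$ be the stabilizer of $v$. Write $\mathbf G$ for the Zariski closure of $\pi(G)$ in $\mathrm{GL}(V\otimes\mathbb C)$, and put $\mathbf N=[\mathbf G,\mathbf G]$. The radical of $\mathbf N$ is unipotent.

By a theorem of Chevalley (Borel, 1991, §7), the Lie algebra of $\mathbf N$ is the complexification of $d\pi([\mathfrak g,\mathfrak g])$. Hence $\pi(N)$ is the identity component of $\mathbf N(\mathbb R)$. The orbit $\mathbf X_v=\mathbf Nv$ is a smooth irreducible quasi-affine variety over $\mathbb R$, and $X_v=\pi(N)v$ is a connected component of its real locus. We write $\mathbb R[\mathbf X_v]$ for its regular functions defined over $\mathbb R$.

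Let $L\supseteq H$ be the intersection of all the groups $L_v$. Every function in $\mathcal R$ factors through $G/L$, and $L=H$ exactly when $\mathcal R$ separates points.

**Lemma 3.** *The group $NL$ is closed, and $L=L_v$ for some pair $(\pi,v)$. For any such pair, regard $X_v$ as a subset of $G/L$. Then every element of $\mathbb R[\mathbf X_v]$ extends from $X_v$ to an element of $\mathcal R$. Conversely, the restriction to $X_v$ of every element of $\mathcal R$ is integral over $\mathbb R[\mathbf X_v]$.*

The proof is in Appendix A. In particular, $L=H$ if and only if $\Theta$ is an orbit in a representation.

**Setup 4 (The core).** Fix $(\pi,v)$ with $L_v=L$. Call $X=X_v$ the *core*, and write $\mathbf X=\mathbf X_v$. The group $A=G/NL$ is connected and abelian, so it is the product of a vector group and a torus. We have equivariant fibrations
$$\Theta\longrightarrow G/L\longrightarrow A$$
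with fibers $L/H$ and $X$. For $l\in L$ put $J(l)=|\det(l\text{ on }T_vX)|$. Since $L$ acts trivially on $A$, this is also the Jacobian of $l$ at the base point of $G/L$.

### 3.2 The Base Measure

Our first two conditions concern the two fibers.

> **(C1)** $L/H$ has an $L$-invariant probability measure.
>
> **(C2)** $X$ has an $N$-invariant measure $\nu_X$. By (1), this means that $J=1$ on $L\cap N$.

**Lemma 5.** *Assume (C1) and (C2). Then $\Theta$ has a relatively invariant measure $\nu$, with some multiplier $\chi$, such that for every measurable $F\ge0$ on $G/L$,*
$$\int_\Theta F\,d\nu=\int_A\chi(g_a)\int_XF(g_ax)\,d\nu_X(x)\,da. \tag{2}$$
*Here $g_a\in G$ is any lift of $a$, and $da$ is a Haar measure.*

*Proof.* By (C2), $nl\mapsto J(l)$ is a well defined character of $NL$. It is continuous because the surjective homomorphism $N\rtimes L\to NL$ is open. Its logarithm is thus a continuous homomorphism on a closed subgroup of the connected abelian group $G/\overline N$. Such a homomorphism extends to the whole group: lift it to the universal cover and extend linearly.

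We obtain a character $\chi$ of $G$ with $\chi|_L=J$. By (1) there is a measure $\bar\nu$ on $G/L$ with multiplier $\chi$. If $\mu_0$ is the measure in (C1), then $\nu=\int g_\sharp\mu_0\,d\bar\nu(gL)$ has multiplier $\chi$ and image $\bar\nu$.

Dividing the density of $\bar\nu$ by that of $da$ gives smooth measures $\nu_a$ on the fibers over $A$, with $g_\sharp\nu_a=\chi(g)^{-1}\nu_{ga}$. The one on $X$ is $N$-invariant, so after scaling it equals $\nu_X$. Fubini's theorem gives (2). ∎

### 3.3 Volume Near the Boundary

Assume (C2), and let $\mathbf M$ be the stabilizer of $v$ in $\mathbf N$. The determinant of its action on $T_v\mathbf X$ equals $1$ on the identity component of $\mathbf M(\mathbb R)$. It is therefore a character of finite order $m$. Hence $\mathbf X$ has a nowhere vanishing invariant section $\omega$ of the $m$-th power of its canonical bundle, defined over $\mathbb R$, with $\nu_X=|\omega|^{1/m}$.

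A *model* is a finite tuple $\varphi$ in $\mathbb R[\mathbf X]$ that includes the coordinates of $V$. It embeds $\mathbf X$ as an open subset of the affine variety $Y=\overline{\varphi(\mathbf X)}$. By Hironaka (1964), it has a *resolution* over $\mathbb R$. This is a smooth variety $\widetilde Y\supseteq\mathbf X$ with a projective birational morphism to $Y$ extending $\varphi$, such that $\widetilde Y\setminus\mathbf X$ is a divisor $\sum_iD_i$ with smooth components and normal crossings. The *log discrepancy* of $D_i$ is
$$a_i=1+\operatorname{ord}_{D_i}(\omega)/m.$$
Call $D_i$ *adjacent* if it meets the closure of $X$ in $\widetilde Y(\mathbb R)$. Our third condition is the following.

> **(C3)** For some model, every adjacent divisor of a resolution has $a_i>0$.

**Lemma 6.** *For a model $\varphi$ and any resolution of it, the following are equivalent.*

1. *$\nu_X(|\varphi|\le r)<\infty$ for all $r$.*
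2. *Every adjacent divisor has $a_i>0$.*
3. *$\nu_X(|\varphi|\le r)\le C(1+r)^D$ for some constants $C,D$.*

*Proof.* The map $\widetilde Y(\mathbb R)\to Y(\mathbb R)$ is proper. So statement 1 says that $\nu_X$ is finite near each point of the closure of $X$ in $\widetilde Y(\mathbb R)$. At such a point, choose real coordinates in which the divisors through it are $x_1=0,\dots,x_j=0$. Locally $X$ is a nonempty union of orthants, and
$$d\nu_X\asymp\prod_{i\le j}|x_i|^{a_i-1}\,dx. \tag{3}$$
This has finite mass exactly when $a_1,\dots,a_j>0$. Thus statements 1 and 2 are equivalent.

Assume statement 1. Choose a smooth projective compactification $\overline Y$ of $\mathbf X$, with a boundary divisor of the same kind, on which $[1:\varphi]$ extends to a morphism to projective space. The preimage of affine space is a resolution of $\varphi$, so statement 2 holds for it.

Near a point of the closure of $X$ in $\overline Y(\mathbb R)$ we have (3), and $1+|\varphi|\asymp\prod_{i\le j}|x_i|^{-b_i}$ with $b_i\ge0$. If $b_i=0$, a general point on the face $x_i=0$ of an orthant lies over affine space. Then $D_i$ is adjacent and $a_i>0$. For large $D$ all the numbers $a_i+Db_i$ are therefore positive. By compactness, $\int(1+|\varphi|)^{-D}d\nu_X<\infty$. This gives statement 3, which trivially implies statement 1. ∎

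The roots of a monic polynomial are bounded when its coefficients are. Lemmas 3 and 6 therefore give the following form of (C3), which does not mention $(\pi,v)$.

**Corollary 7.** *Assume (C2). Then (C3) holds if and only if some finite tuple $f$ in $\mathcal R$ satisfies $\nu_X(|f|\le r)<\infty$ for all $r$.*

## 4 Existence and Universality

### 4.1 From a Family to the Conditions

We begin with the cocycle of a transformation model, as in Barndorff-Nielsen et al. (1982), but without assuming a relatively invariant measure.

**Proposition 8.** *If $q$ belongs to a Lie group EF on $\Theta$, then (C1), (C2) and (C3) hold, and $q$ is harmonic.*

*Proof.* **The cocycle.** The measures $g_\sharp q$ are equivalent to $q$, so $q$ has full support. Hence $g_\sharp q=e^{c_g}q$ for a unique continuous function $c_g$. These functions span a finite dimensional space $F$, and
$$c_{gh}=c_g+g\cdot c_h.$$
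It follows that $F$ is invariant, so $F\subseteq\mathcal R$, and that $\rho(g)f=g\cdot f+c_g$ is an affine action on $F$.

The map $f\mapsto e^fq$ is a continuous injection of the $\sigma$-compact space $F$ into the Radon measures, so its inverse is Borel. Thus $\rho$ is a Borel homomorphism of Lie groups, and is therefore smooth. We view it as a linear representation on $F\oplus\mathbb R$.

**Densities.** For a smooth bump function $\eta\ge0$ on $G$, the measure
$$\int\eta(g)\,g_\sharp q\,dg=\Big(\int\eta(g)e^{c_g}dg\Big)q$$
has a smooth density. The factor in parentheses is continuous and positive, so $q$ has a continuous density. Its zero set is invariant, hence empty.

Each $c_g$ factors through $G/L$. The image $\bar q$ of $q$ on $G/L$ therefore also satisfies $g_\sharp\bar q=e^{c_g}\bar q$, and it too has a positive continuous density. Evaluating at the base point gives
$$J(l)=e^{-c_l(o)}\qquad\text{for }l\in L. \tag{4}$$

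**Condition (C1).** Dividing the density of $q$ by that of $\bar q$ gives a measure $\mu_y$ on the fiber over each $y\in G/L$. The two cocycles cancel, so $g_\sharp\mu_y=\mu_{gy}$. All the $\mu_y$ have the same mass, which is $1$ by Fubini's theorem. The one on $L/H$ is $L$-invariant.

**Condition (C2).** The image of $N$ under $\pi\oplus\rho$ is the identity component of a real algebraic group. Its subgroup fixing $v$, which is the image of $L\cap N$, is thus semialgebraic. Both $c_l(o)$ and $J(l)$ are semialgebraic functions on this subgroup.

By (4), the set of pairs $(c_l(o),J(l))$ with $l\in L\cap N$ is a semialgebraic subset of the graph of $e^{-x}$. The exponential is not semialgebraic on any interval, so this set is finite. Hence $J(L\cap N)$ is a finite subgroup of $\mathbb R_{>0}$, and is trivial.

**Condition (C3).** Take $\nu$ from Lemma 5 and write $q=e^{-f}\nu$ with $f$ continuous. Then $g\cdot f=f-c_g-\log\chi(g)$, so $f\in\mathcal R$ and $q$ is harmonic. By (2), some translate $f'$ of $f$ satisfies $\int_Xe^{-f'}d\nu_X<\infty$. The sets $\{|f'|\le r\}$ then have finite $\nu_X$-measure, and Corollary 7 applies. ∎

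### 4.2 From the Conditions to a Family

In the other direction, the restriction of a Gaussian to a suitable orbit is enough.

**Proposition 9.** *If (C1), (C2) and (C3) hold, then $\int_\Theta e^{-|T|^2}d\nu<\infty$ for some equivariant statistic $T$.*

*Proof.* Take a model $\varphi$ as in (C3) and extend its entries to $\mathcal R$ by Lemma 3. This gives an equivariant statistic $T_1$, for a representation $\pi_1$, with $|\varphi|\le|T_1|$ on $X$ after scaling the norm. By Lemma 6,
$$\int_Xe^{-|T_1|^2/s^2}d\nu_X\le C(1+s)^D\qquad\text{for all }s>0.$$

Let $\psi$ be the projection of $A$ onto its vector factor. Every $a\in A$ has a lift $g_a$ that is a product of $O(1+|\psi(a)|)$ elements of a fixed compact neighborhood of the identity. So $\chi(g_a)$ and $s=\|\pi_1(g_a)^{-1}\|$ are at most $e^{C(1+|\psi(a)|)}$. Since $|T_1(g_ax)|\ge|T_1(x)|/s$, formula (2) yields
$$\int_\Theta e^{-|T_1|^2-|\psi|^2}d\nu\le\int_Ae^{C'(1+|\psi(a)|)-|\psi(a)|^2}\,da<\infty.$$
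The pair $(\psi,1)$ is an equivariant statistic, so we may take $T=(T_1,\psi,1)$. ∎

The normalizable measures $e^{-P(T)}\nu$, with $P$ a polynomial of degree at most two, then form a Lie group EF.

### 4.3 Approximating the Posterior

One harmonic distribution can be used to confine all the others. This replaces the compactness used in classical approximation by EFs (Barron and Sheu, 1991).

**Proposition 10.** *Suppose that $L=H$ and that a harmonic distribution exists. Then $\Theta$ is universal. If moreover $\ell$ is integrable under some harmonic distribution, then the infimum of $\mathrm{KL}(q\|p)$ over harmonic $q$ is zero.*

*Proof.* We prove both claims together. For the first, ignore all mention of $\ell$ and $p$.

Let $q_0\propto e^{-f}\nu$ be harmonic with $\ell$ integrable. After replacing $f$ by $f+f^2$, both $\ell$ and $f$ are $q_0$-integrable. Choose an injective equivariant statistic $T$ of which $f$ is a linear function. Fix $r>0$ such that $U=\{|T|<r\}$ has positive measure and $\{|T|=r\}$ is null. For a bounded measurable function $u$ on $U$, let $q_u\propto1_Ue^{-u}q_0$.

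Call $q$ *attainable* if there are harmonic $q_j\to q$ in total variation with $\mathrm{KL}(q_j\|p)\to\mathrm{KL}(q\|p)$. Given a polynomial $P$, put
$$P_j(x)=P(x)+(|x|/r)^{2j}.$$
For $2j>\deg P$ these polynomials have a common lower bound, so $e^{-P_j}$ and $P_je^{-P_j}$ are uniformly bounded. Dominated convergence, applied to $q_j\propto e^{-P_j(T)}q_0$, shows that $q_{P(T)}$ is attainable.

The map $T$ is a Borel isomorphism onto its image. By the theorems of Lusin and Weierstrass, every bounded measurable $u$ is a bounded almost everywhere limit on $U$ of polynomials in $T$. Dominated convergence now shows that every $q_u$ is attainable. As $u$ and $r$ vary, the $q_u$ are dense in total variation, which proves universality.

Finally take $u=\min(\ell/\tau,M)-f$. Since $f$ is bounded on $U$, the loss is $\nu$-integrable on $U$. Hence $\mathrm{KL}(q_u\|p)\to-\log p(U)$ as $M\to\infty$. Let $r\to\infty$. ∎

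### 4.4 Assembling the Pieces

It remains to consider $L\ne H$. Harmonic densities with respect to $\nu$ are then constant on the fibers of $\Theta\to G/L$. The integrable functions with this property form a closed subspace of $L^1(\nu)$. A continuous density that separates two points of a fiber lies outside it, so $\Theta$ is not universal. Together with Propositions 8, 9 and 10, we have proved our main result.

**Theorem 11.** *Let $\Theta=G/H$ be any homogeneous space of a connected Lie group, with $L$ and $X$ as in Setup 4. The following are equivalent.*

1. *$\Theta$ carries a Lie group exponential family.*
2. *Conditions (C1), (C2) and (C3) hold.*
3. *$\Theta$ has a relatively invariant measure $\nu$ and an equivariant statistic $T$ with $\int e^{-|T|^2}d\nu<\infty$.*

*In that case every member of every such family is harmonic, and $\Theta$ is universal if and only if $L=H$. When $\Theta$ is universal,*
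$$\inf_{q\text{ harmonic}}\mathrm{KL}(q\|p)=0$$
*for every posterior $p$ whose loss is integrable under at least one harmonic distribution.*

## 5 Existence and Hilbert's Fourteenth Problem

Condition (C3) asks for a good model among infinitely many. We now remove this choice for complex groups and for reductive groups.

### 5.1 Complex Groups

Let $W$ be a smooth irreducible complex quasi-affine variety with a nowhere vanishing $m$-canonical form $\omega$. Suppose that $\mathbb C[W]$ is finitely generated. Then $W$ is open in the normal variety $Y_0=\operatorname{Spec}\mathbb C[W]$. The complement contains no divisor, since a function with poles only along such a divisor would be regular on $W$.

So $\omega$ trivializes $mK_{Y_0}$. By definition (Kollár and Mori, 1998, Sec. 2.3), $Y_0$ is then *log terminal* exactly when all boundary divisors of a resolution have $a_i>0$.

We need the following case of Birkar et al. (2010, Theorem 1.2). Let $\widetilde Y\to Y$ be a projective birational morphism of complex varieties, with $\widetilde Y$ smooth and $Y$ normal and affine. Let $\Delta$ be a simple normal crossing divisor with rational coefficients in $[0,1)$. Then
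$$\bigoplus_{j\ge0}H^0\big(\widetilde Y,\lfloor j(K_{\widetilde Y}+\Delta)\rfloor\big)\quad\text{is a finitely generated }\mathbb C[Y]\text{-algebra}. \tag{5}$$
Their bigness hypothesis is automatic for a birational morphism.

**Theorem 12.**

*(a) In Setup 4, assume (C2). If $\mathbb C[\mathbf X]$ is finitely generated and its spectrum is log terminal, then (C3) holds.*

*(b) Let $G$ be a connected complex Lie group, let $\Theta=Gv$ be an orbit in a holomorphic representation, and let $W$ be the complex variety $[G,G]v$. Then $\Theta$ carries a Lie group EF if and only if $W$ has a $[G,G]$-invariant measure, $\mathbb C[W]$ is finitely generated, and $\operatorname{Spec}\mathbb C[W]$ is log terminal. In that case $\Theta$ is universal.*

*Proof.* (a) Take a model that generates $\mathbb R[\mathbf X]$. All boundary divisors of a resolution have $a_i>0$, whether adjacent or not.

(b) Here $L=H$, so (C1) holds, and the core is $W$ regarded as a real manifold. By Theorem 11 it suffices to assume (C2) and to show that (C3) is equivalent to the two properties of $\mathbb C[W]$.

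The complexification of the core is $W\times\overline W$. Its real regular functions are generated by the real and imaginary parts of elements of $\mathbb C[W]$. By Lemma 6, condition (C3) is therefore equivalent to the following statement:
$$\text{some finite tuple }\varphi\text{ in }\mathbb C[W]\text{ has }\nu_X(|\varphi|\le r)<\infty\text{ for all }r. \tag{6}$$

An algebraic character of modulus one has finite order. So (C2) gives an invariant $m$-canonical form $\omega$ on $W$ with $\nu_X=|\omega|^{2/m}$. Near the boundary of a complex resolution, this measure is comparable to $\prod|z_i|^{2(a_i-1)}$ times Lebesgue measure. Thus a tuple $\varphi$ that embeds $W$ satisfies (6) exactly when *all* the $a_i$ are positive.

Enlarging $\varphi$ preserves (6). If $\mathbb C[W]$ is finitely generated, we may include generators in $\varphi$, and (6) becomes log terminality. It remains to show that (6) forces finite generation.

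Enlarge $\varphi$ so that it embeds $W$ as an open subset of a normal affine variety $Y$. Take a resolution $\widetilde Y$ with boundary $\sum D_i$. All $a_i$ are positive, so we can choose a rational $\varepsilon\in(0,1)$ smaller than each of them. Put $\Delta=(1-\varepsilon)\sum D_i$. Since $\operatorname{div}\omega=m\sum(a_i-1)D_i$, we have
$$K_{\widetilde Y}+\Delta\ \sim_{\mathbb Q}\ E:=\sum_i(a_i-\varepsilon)D_i.$$
Passing to a Veronese subalgebra in (5), we find that $\bigoplus_jH^0(\widetilde Y,jkE)$ is finitely generated for a sufficiently divisible $k$.

The divisor $E$ is effective and its support is the entire boundary. Hence $\mathbb C[W]$ is the union of the spaces $H^0(\widetilde Y,jkE)$. Summing the components maps the graded algebra onto $\mathbb C[W]$, which is therefore finitely generated. ∎

If $G$ is semisimple in (b), then $\mathbb C[W]=\mathbb C[G]^H$. Finite generation of this ring implies that $\mathbb C[V]^H$ is finitely generated for every holomorphic representation $V$ of $G$ (Grosshans, 1997). So one invariant EF on $G/H$ answers Hilbert's fourteenth problem positively for $H$ in all these representations.

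### 5.2 Reductive Groups

A region of infinite volume on which every statistic is bounded clearly prevents normalization. For real reductive groups, this is the only way in which (C3) can fail.

**Proposition 13.** *Assume that $[\mathfrak g,\mathfrak g]$ is semisimple and that (C2) holds. Then (C3) fails if and only if $X$ contains a Borel set of infinite measure on which each element of $\mathcal R$ is bounded.*

*Proof.* Such a set rules out (C3) by Corollary 7. Conversely, suppose that (C3) fails. Exhaust $\mathbb R[\mathbf X]$ by an increasing sequence of finite dimensional $N$-invariant subspaces. This gives $N$-equivariant maps $T_j:X\to V_j$ and projections $V_{j+1}\to V_j$, which we may take to be contractions.

Let $Z_j$ be the set of points of $V_j$ all of whose neighborhoods have infinite $(T_j)_\sharp\nu_X$-measure. It is closed, invariant and contained in the closure of the orbit $T_j(X)$. It is nonempty by Lemma 6 and compactness of balls.

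The closure of an orbit of a connected real semisimple linear group contains exactly one closed orbit (Luna, 1975; Richardson and Slodowy, 1990). Let $O_j$ be the one in $\overline{T_j(X)}$. It lies in every nonempty closed invariant subset of $\overline{T_j(X)}$. In particular it lies in $Z_j$, and in the closure of the image of $O_{j+1}$.

So $\dim O_j$ is nondecreasing and eventually constant. The frontier of a semialgebraic set has smaller dimension than the set, so from then on $O_{j+1}$ maps onto $O_j$. Discard the earlier indices and choose compatible points $z_j\in O_j$.

Since $z_j\in Z_j$, we can successively choose disjoint compact sets $S_j\subset X$ of measure at least one on which $|T_j-z_j|\le1$. Each $T_i$ is bounded on $\bigcup_jS_j$. By Lemma 3, so is each element of $\mathcal R$. ∎

## 6 Some Parameter Spaces With and Without Families

### 6.1 First Examples

If $\mathbf X$ is affine, it is its own resolution and has no boundary, so (C3) follows from (C2). The first two examples use this. They include the Euclidean spaces, the half-line, the sphere and the upper half plane used by Kıral et al. (2026).

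**Example 14 (Solvable groups and compact stabilizers).** Suppose that $L=H$. If $G$ is solvable, then $\mathbf N$ is unipotent. Its orbits are closed and its Jacobians equal one, so $\Theta$ is universal. If instead $H$ is compact, then so is the stabilizer of $v$ in $\pi(N)$. Then (C2) holds, $\mathbf M$ is reductive and $\mathbf N/\mathbf M$ is affine. Again $\Theta$ is universal.

**Example 15 (Euclidean parameter spaces).** If $L=H$ and $\Theta$ is contractible, then $\Theta$ is universal, whatever the group.

Indeed, $A$ is then simply connected, so $X$ is contractible. Let $M$ be the stabilizer of $v$ in $\pi(N)$. Choose maximal compact subgroups $K_M\subseteq K$ of $M$ and $\pi(N)$. The core is homotopy equivalent to the closed manifold $K/K_M$, so $K\subseteq M$.

Let $\mathbf U$ be the radical of $\mathbf N$, and let $\mathfrak k\oplus\mathfrak p$ be the corresponding Cartan decomposition of the real Lie algebra of $\mathbf N/\mathbf U$. The Lie algebra of the image $\mathbf M'$ of $\mathbf M$ contains $\mathfrak k$, so it is stable under the Cartan involution. Hence $\mathbf M'$ is reductive. Its real center is compact, because no nonzero element of $\mathfrak p$ commutes with $\mathfrak k$. The character $J$ factors through this image, so (C2) holds. Finally, $\mathbf X$ is a homogeneous bundle with affine base $(\mathbf N/\mathbf U)/\mathbf M'$ and affine fiber $\mathbf U/(\mathbf U\cap\mathbf M)$, so it is affine.

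**Example 16 (Failure of the first condition).** Let $H$ be a Zariski dense discrete subgroup of $G=\mathrm{SL}_2(\mathbb R)$. Then $L=G$ and the core is a point. A family exists exactly when $H$ is a lattice, and it then consists of the uniform distribution alone.

**Example 17 (Low-rank weight matrices).** Let $\Theta$ be the set of $n_1\times n_2$ real matrices of rank $r$, where $0<r<\min(n_1,n_2)$. Let $\mathrm{GL}^+_{n_1}\times\mathrm{GL}^+_{n_2}$ act by $\theta\mapsto g_1\theta g_2^{-1}$. Then $L=H$ and $X=\Theta$.

The pair $g_i=\operatorname{diag}(tI_r,t^{-r/(n_i-r)}I_{n_i-r})$ lies in $N$ and fixes $\operatorname{diag}(I_r,0)$. Its Jacobian there is $t^{r(n_2-n_1)}$. For rectangular matrices (C2) therefore fails, and no invariant EF exists with any base measure.

For $n_1=n_2$, the variety of complex matrices of rank at most $r$ is normal and Gorenstein with rational singularities (Weyman, 2003, Ch. 6), hence log terminal. The matrices of smaller rank have codimension at least two, so this variety is $\operatorname{Spec}\mathbb C[\mathbf X]$. It is a Gorenstein cone, so its canonical module is free. A generator is unique up to scale, hence invariant under the semisimple group $\mathbf N$, which gives (C2). By Theorems 11 and 12(a), the square matrices of rank $r$ are universal.

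### 6.2 An Example: Nine Copies of $\mathrm{SL}_2$

We now show that (C3) can fail by itself. Let $n\ge3$, let $k\in\{2,3\}$, and put $p_i=(1,i,i^k)\in\mathbb R^3$ for $1\le i\le n$. These vectors span $\mathbb R^3$. Define
$$G=\mathrm{SL}_2(\mathbb R)^n,\qquad H=\left\{\begin{pmatrix}1&u_i\\0&1\end{pmatrix}_{i\le n}:\ \sum_iu_ip_i=0\right\},\qquad\Theta_{n,k}=G/H.$$

Write each factor as the rotation by $\alpha_i$, times $\operatorname{diag}(\rho_i,1/\rho_i)$ with $\rho_i>0$, times the shear by $u_i$. Then $\Theta_{n,k}$ has coordinates $(\alpha,\rho,s)$, where $s=\sum u_ip_i\in\mathbb R^3$. Its invariant measure is
$$d\nu=ds\prod_i\rho_i\,d\rho_i\,d\alpha_i.$$

We can list all its statistics. Representations of $G$ are polynomial and completely reducible, so $\mathcal R$ is spanned by translates of highest weight vectors for the lower triangular subgroup. These are the $H$-invariant polynomials in the first rows $(x_i,y_i)$ that are homogeneous in each row.

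The group $H$ acts by $y_i/x_i\mapsto y_i/x_i+u_i$. Such a polynomial is therefore a monomial in the $x_i$ times a polynomial in $\sum(y_i/x_i)p_i$. If $P$ is a form of degree $d$, then $P(\sum z_ip_i)$ has degree $d-\operatorname{mult}_{p_i}P$ in $z_i$. Splitting into homogeneous parts, we find that $\mathcal R$ is spanned by the translates of
$$f_{P,m}=\prod_ix_i^{d-m_i}\,P\Big(\sum_i\frac{y_i}{x_i}p_i\Big)=\prod_i(\rho_i\cos\alpha_i)^{d-m_i}\,P\Big(s-\sum_i\frac{\tan\alpha_i}{\rho_i^2}\,p_i\Big). \tag{7}$$
Here $P$ ranges over nonzero forms, $d=\deg P$, and the $m_i$ are integers with $m_i\le\operatorname{mult}_{p_i}P$.

The first columns of the matrices determine $\alpha$ and $\rho$. The rotated functions (7) with $P$ linear then determine $s$. Thus $L=H$ and $X=\Theta_{n,k}$, and both (C1) and (C2) hold.

**Theorem 18.** *The space $\Theta_{n,2}$ is universal for every $n\ge3$. The space $\Theta_{n,3}$ is universal for $3\le n\le8$, and carries no Lie group exponential family for $n\ge9$.*

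*Proof.* The universal cases are proved in Appendix B. Let $k=3$ and $n\ge9$.

The $p_i$ are smooth points of the irreducible cubic $\Gamma=z_0^2z_2-z_1^3$. Write $P=\Gamma^bP'$ with $P'$ not divisible by $\Gamma$. Then $P'(1,t,t^3)$ is a nonzero polynomial of degree at most $3(d-3b)$. Counting its roots gives $\sum_{i\le9}m_i\le9b+3(d-3b)=3d$, that is,
$$\sum_{i\le9}(d-m_i)\ge6d. \tag{8}$$

For $j\ge1$, let $S_j$ be the set on which
$$|\alpha_i|\le\tfrac12\ \ (\text{all }i),\qquad 2^{-j}\le\rho_i<2^{1-j}\ \ (i\le9),\qquad 1\le\rho_i\le2\ \ (i>9),\qquad |s|\le2^{6j}.$$
These sets are disjoint. Their measures are $c\,2^{-18j}\,2^{18j}=c$ for a constant $c>0$, so $S=\bigcup_jS_j$ has infinite measure.

On $S_j$, the argument of $P$ in (7) is $O(2^{6j})$. By (8), the factor in front is $O(2^{-6dj})$. So $f_{P,m}$ is bounded on $S$, and the same holds after shifting each $\alpha_i$ by at most $\frac12$.

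The lower triangular subgroup preserves the line through $f_{P,m}$. By the Iwasawa decomposition, the rotations of $f_{P,m}$ span all its translates, and by analyticity small rotations suffice. Hence every $f\in\mathcal R$ is bounded on $S$, and $\int e^{-f}d\nu=\infty$. By Proposition 8 there is no Lie group EF. ∎

The spaces $\Theta_{9,2}$ and $\Theta_{9,3}$ are diffeomorphic. They are orbits of the same group, with isomorphic stabilizers and with invariant measures. Invariant EFs approximate every density on the first, while the second has none.

### 6.3 A Closing Remark on the Lie Group Update

Whenever the conditions of Theorem 11 hold, take $q_0\propto e^{-2|T|^2}\nu$. Every polynomial in $T$ is integrable under $q_0$, and the scores along the group directions are quadratic in $T$. So the entropy and the Fisher form on $\mathfrak g$, which the LG-BLR requires, are finite.

On $\Theta_{9,3}$ the LG-BLR can still be run, from a base distribution whose orbit is not an EF. Its connection with the BLR has no instance there, even among curved families.

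## 7 Discussion

We have determined the homogeneous spaces on which Lie groups and exponential families can be combined. For orbits in representations, one normalizable density is enough to make the variational gap arbitrarily small for every loss satisfying a mild integrability condition. Such a density always exists on Euclidean orbits and on orbits of solvable groups. In general, its existence depends on the singularities of the core.

Some questions remain open. We proved that finite generation is necessary only for complex groups. For real groups the exact condition (C3) involves only adjacent divisors, and we do not know whether it forces finite generation. We also give no algorithm that finds a good model or decides that none exists. Finally, universality lets both the representation and the orbit of distributions vary. It gives no approximation rate, and no guarantee that a learning rule finds the best member of a given family.

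## Appendix A. Constructing the Core

This appendix proves Lemma 3. An *enlargement* of $v$ is an $H$-fixed vector $v'=(v,w)$ in a direct sum $\pi\oplus\sigma$. The projection $\mathbf X_{v'}\to\mathbf X_v$ is an equivariant surjection of homogeneous varieties. When the dimensions agree, it is a finite étale covering.

### A.1 One Representation Suffices

Choose $v$ with $\dim\mathbf X_v$ maximal. The group $\mathbf N$ is an extension of a semisimple group by a unipotent one, so its fundamental group is finite. Algebraic stabilizers have finitely many components, so $\mathbf X_v$ also has finite fundamental group. The degrees of the coverings given by enlargements are therefore bounded.

Replace $v$ by an enlargement of maximal degree. Every further enlargement has degree one, and hence satisfies $L_{v'}\cap N=L_v\cap N$.

Let $C$ be the closure of $NH$. The connected abelian group $G/C$ has a representation containing a vector with trivial stabilizer. Enlarge $v$ by this vector, so that $L_v\subseteq C$. The subgroup $NL_v$ is the preimage of the locally closed set $X_v$ under $g\mapsto\pi(g)v$. A locally closed subgroup is closed, so $NL_v=C$. The same holds for every further enlargement $v'$.

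The nested groups $L_{v'}\subseteq L_v$ now have the same intersection with $N$ and the same product with $N$. They are therefore equal. Thus $L_v$ fixes every $H$-fixed vector of every representation. This proves that $L_v=L$ and that $NL=C$ is closed.

### A.2 Comparing the Two Rings

Let $(\pi,v)$ be any pair with $L_v=L$. Each $f\in\mathcal R$ is a linear function on the orbit of some enlargement $v'$. Since $L_{v'}=L$, the dimensions agree, and $\mathbf X_{v'}\to\mathbf X_v$ is a finite étale covering defined over $\mathbb R$. The characteristic polynomial of $f$ along this covering is monic with coefficients in $\mathbb R[\mathbf X_v]$. This proves integrality.

For the extension, let $\mathbf L$ be the stabilizer of $v$ in $\mathbf G$, and put $\mathbf C=\mathbf N\mathbf L$. Then $\mathbf X_v=\mathbf C/\mathbf L$. A function $\varphi\in\mathbb R[\mathbf X_v]$ is a matrix coefficient $\varphi(cv)=\langle\lambda,cw\rangle$ of a finite dimensional rational $\mathbf C$-module, with $w$ fixed by $\mathbf L$.

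The subgroup $\mathbf C$ is closed and normal, so $\mathbf G/\mathbf C$ is affine. Whenever this quotient is quasi-affine, every finite dimensional rational $\mathbf C$-module embeds in a finite dimensional rational $\mathbf G$-module (Białynicki-Birula et al., 1963). Extend $\lambda$ to such a module. Then $g\mapsto\operatorname{Re}\langle\lambda,\pi(g)w\rangle$ defines an element of $\mathcal R$ that equals $\varphi$ on $X_v$. ∎

## Appendix B. The Universal Cases of Theorem 18

Let $k=2$, or let $k=3$ and $n\le8$. By Corollary 7 and Theorem 11, it suffices to find an equivariant statistic whose sublevel sets have finite measure. The computation resembles those for volumes on universal torsors (Salberger, 1998).

### B.1 Decomposing the Anticanonical Class

Blow up the projective plane at the points $[p_i]$. Write $(d;m)$ for $d$ times the class of a line minus $\sum m_iE_i$, where the $E_i$ are the exceptional curves. The anticanonical class is $-K=(3;1,\dots,1)$. Put $Q=(2;1,\dots,1)$. We claim that
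$$-K=cQ+\sum_{j=0}^n\beta_jB_j, \tag{9}$$
where the $B_j$ are linearly independent base point free classes, all $\beta_j>0$, and $0\le c<1$, with $c=0$ when $k=3$.

For $k=2$, let $B_0$ be the class of a line and let $B_i=B_0-E_i$. For $0<\varepsilon<1/n$, take $c=1-\varepsilon$, $\beta_0=1+2\varepsilon-n\varepsilon$ and $\beta_i=\varepsilon$.

For $k=3$, we show that $-K$ is ample. Its square is $9-n>0$, and so is its intersection with the strict transform of $\Gamma$. It meets each $E_i$ with intersection number one.

Let $P$ define any other irreducible complex plane curve, of degree $d$ and with multiplicities $m_i$. The polynomial $P(1,t,t^3)$ is nonzero, has degree at most $3d$, and has no term $t^{3d-1}$. If $\sum m_i\ge3d$, it would have exactly $3d$ roots, all positive, with sum zero. Hence $3d-\sum m_i>0$.

By the Nakai–Moishezon criterion, $-K$ is ample. The ample cone is open, so $-K$ is a positive combination of $n+1$ linearly independent very ample classes. This proves (9).

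### B.2 The Volume Estimate

For each class $B_j=(d;m)$, choose a real basis of the forms $P$ of degree $d$ with multiplicities at least $m_i$. When $k=2$, also take the smooth conic $P_Q=z_0z_2-z_1^2$ in the class $Q$. Let $T$ be an equivariant statistic of which all the corresponding $f_{P,m}$ are linear functions, and give its target a rotation invariant norm.

Fix $r$. Rotating to $\alpha=0$ in (7), we see that on $\{|T|\le r\}$ each chosen form satisfies
$$|P(s)|\prod_i\rho_i^{d-m_i}\le C. \tag{10}$$

Write $s=|s|\sigma$ with $\sigma\in S^2$, and put $\delta_i=|\sigma\wedge p_i|$. Outside a null set, introduce the coordinates
$$\xi_0=\log\Big(|s|\prod_i\rho_i\Big),\qquad\xi_i=\log(\delta_i/\rho_i).$$
Regard a class $B=(d;m)$ as the linear form $B(\xi)=d\,\xi_0+\sum m_i\xi_i$. Then
$$|P(s)|\prod_i\rho_i^{d-m_i}=e^{B(\xi)}\frac{|P(\sigma)|}{\prod_i\delta_i^{m_i}},\qquad d\nu=e^{(-K)(\xi)}\,d\xi\,\frac{d\sigma}{\prod_i\delta_i}\,d\alpha.$$

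For a base point free class, the sum of $P(\sigma)^2/\prod\delta_i^{2m_i}$ over a basis extends to a positive continuous function on the compact real blow-up. It is therefore bounded below, and (10) gives $B_j(\xi)\le C'$ for every $j$. When $k=2$, it also gives $e^{Q(\xi)}\le C\prod_i\delta_i/|P_Q(\sigma)|$. Using (9), we obtain
$$\nu(|T|\le r)\le C''\left(\int_{S^2}|P_Q(\sigma)|^{-c}\prod_i\delta_i^{\,c-1}\,d\sigma\right)\left(\int_{\{B_j\le C'\text{ for all }j\}}e^{\sum_j\beta_jB_j(\xi)}\,d\xi\right),$$
where the factor involving $P_Q$ is absent when $k=3$.

The second integral is finite because the $B_j$ are linear coordinates and all $\beta_j>0$. For the first, consider a zero of $\delta_i$. Use polar coordinates $(t,\vartheta)$ around it, in a chart that straightens the conic when $k=2$. The integrand is $O(t^{-1}|\sin\vartheta|^{-c})$, which is integrable against $t\,dt\,d\vartheta$. Elsewhere the only singularity has order $c<1$ along a smooth curve. Both integrals are finite, and Theorem 18 follows. ∎
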